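# A Short Proof of the Boutilier–Dearden Bound on the Loss Due to Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boutilier and Dearden reduce a finite, discounted Markov decision process with state rewards by clustering worlds that agree on a suitably closed set of relevant atoms. Each cluster receives the midpoint of its rewards. Their main theorem says that an optimal policy for the reduced process loses at most $\beta\delta/(1-\beta)$ in the original, where $\beta$ is the discount factor and $\delta$ is the largest spread of rewards within a cluster. We give a self-contained proof that uses only the linear equations defining the value of a policy. A competing policy is made abstract by copying, in each cluster, its action at the world of greatest future value. One inequality, used twice, then gives the bound with its exact constant.

## 1 Introduction

State aggregation is a standard way to make a Markov decision process (MDP) small enough to solve. Boutilier and Dearden [2] showed how an aggregation can be read from a STRIPS-style description of the actions. Their central guarantee, Theorem 4 of [2], bounds the value lost when an optimal policy for the small process is executed in the large one. It is stated there without proof, and the work is developed further in [5]. Related bounds are known for more general approximations [1, 3, 8, 10, 12].

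The difficulty is that a concrete policy may act differently at two worlds of one cluster, whereas an optimal abstract policy is known only to be best among policies that cannot. The usual arguments bridge this gap with the optimality theory of dynamic programming. We instead turn the concrete competitor into an abstract one: each cluster adopts the action that the competitor takes at the cluster's most promising world. The definition of optimality then applies directly. The proof needs no optimality equation, policy improvement theorem, contraction theorem or induction on the horizon.

Section 2 reviews MDPs and the earlier arguments, and Section 3 describes the representation of actions and rewards. In Section 4 we construct the abstract process and prove the main theorem under its original hypotheses. We also obtain its companion, Theorem 3 of [2], and both keep their original numbers. Section 5 shows that the remaining theorem of [2], on refinement, is false as stated.

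## 2 Markov Decision Processes

An MDP has a finite set $W$ of worlds, a finite set $\mathcal A$ of actions, transition probabilities $Pr(w,a,v)$, a reward function $R:W\to\mathbb R$ and a discount factor $0<\beta<1$. A *policy* is a map $\sigma:W\to\mathcal A$. Its *value* $V_\sigma$ is defined by the linear equations

$$V_\sigma(w)=R(w)+F_\sigma(w),\qquad F_\sigma(w)=\beta\sum_{v\in W}Pr(w,\sigma(w),v)\,V_\sigma(v).\tag{1}$$

We call $F_\sigma$ the *future value* of $\sigma$. A policy $\pi^*$ is *optimal* if $V_{\pi^*}(w)\ge V_\sigma(w)$ for all $\sigma$ and $w$. Value and optimality are defined this way in [2], and we use nothing else from the theory of MDPs.

The simplest earlier route we know to the loss bound is the operator comparison associated with Whitt [12] (see [8, 3] for later forms). In the present setting it has four steps.

1. Show that optimal values satisfy the nonlinear equation $V(w)=R(w)+\beta\max_a\sum_v Pr(w,a,v)V(v)$.
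2. Show that its right-hand side is a contraction, and use this to compare the concrete and abstract optimal values.
3. Make the corresponding estimate for the linear operator of the abstract policy. With step 2, this bounds the loss by $\delta/(1-\beta)$.
4. Apply the equations once more to gain the factor $\beta$.

Another route rounds the rewards to their cluster midpoints, invokes the preservation of optimal policies under stochastic bisimulation [6], and bounds the effect of the rounding. But that preservation theorem is the case $\delta=0$ of the result to be proved, and it already contains the comparison between concrete and abstract policies. The analyses in [1, 10] also allow errors in the transition probabilities. They work with finite-horizon approximations, and their stated constants are larger in our setting.

Our argument shortens the operator proof in three ways. First, a choice of one world per cluster replaces step 1. Second, steps 2 and 3 become a single estimate on the linear equations (1). Finally, that estimate concerns future values, so step 4 is unnecessary. The operator proof is also brief if the optimality theory is taken for granted. The gain is that ours is complete without that theory.

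Two ingredients have clear precedents. Bounding an error by examining the state where it is largest is a standard device, used for example by Singh and Yee [9]. The copying step resembles the *policy switching* of Chang, Givan and Chong [4]. They follow the best of several policies at one state, while we follow one policy at the best of several states.

## 3 Representation of MDPs

We recall the representation of [2], in which worlds are the truth assignments to a finite set of atoms.

### 3.1 Actions

An *effect* is a consistent set of literals. Applying it makes those literals true and leaves all other atoms unchanged. An *effects list* is a finite list of effects with probabilities summing to one.

An action consists of finitely many *aspects*. Each aspect is a family of mutually exclusive and exhaustive propositions, called *discriminants*, with an effects list attached to each. When the action is performed at $w$, each aspect selects the list whose discriminant holds at $w$. One effect is drawn independently from each selected list, and their union is applied to $w$. Actions are required to be well formed, so that this union is consistent.

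As a running example, take two atoms $X,Y$ and two actions, each with one aspect and the single discriminant *true*. Action $a$ always has effect $\{X,\overline Y\}$, and action $b$ always has effect $\{\overline X,Y\}$.

### 3.2 Utilities

Rewards are specified by attaching numbers to mutually exclusive and exhaustive propositions. Every function on $W$ can be written this way, so we let $R$ be arbitrary. In the example, identifying truth values with $0$ and $1$, we take $R=X+\eta Y$ with $0<\eta<1$.

## 4 The Abstract Model

### 4.1 Abstract States

The planner starts by choosing a set $\mathcal{IR}$ of immediately relevant atoms. This set is closed under a rule that [2] adapts from Knoblock [7].

**Definition** The set $\mathcal R$ of *relevant* atoms is the least superset of $\mathcal{IR}$ with the following property: if an effects list mentions an atom of $\mathcal R$, then all atoms of its discriminant belong to $\mathcal R$.

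**Definition** The *cluster* $\widetilde w$ of a world $w$ is the set of worlds that agree with $w$ on $\mathcal R$. The abstract state space $\widetilde W$ is the set of clusters.

In the example we choose $\mathcal{IR}=\{Y\}$. Then $\mathcal R=\{Y\}$, and there are two clusters.

### 4.2 Abstract Transitions and Rewards

The action representation enters only through the following fact. It is observed in [2], and we prove it directly.

**Proposition 1** *For every action $a$ and cluster $C$, the sum $\sum_{v\in C}Pr(w,a,v)$ depends on $w$ only through $\widetilde w$.*

**Proof** Take two worlds of one cluster and an aspect of $a$. If the list selected at either world mentions a relevant atom, then its discriminant contains only relevant atoms. That discriminant therefore holds at both worlds, and they select the same list. Otherwise the aspect touches no relevant atom at either world. So at the two worlds the relevant atoms start with the same values and are overwritten by independent draws from the same lists. Their new values have the same joint distribution. ∎

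We define $Pr(\widetilde w,a,C)$ to be this sum. For any function $f$ on clusters, grouping terms gives

$$\sum_{C\in\widetilde W}Pr(\widetilde w,a,C)\,f(C)=\sum_{v\in W}Pr(w,a,v)\,f(\widetilde v).\tag{2}$$

The reward $R(C)$ of a cluster is the midpoint of $\min_{w\in C}R(w)$ and $\max_{w\in C}R(w)$, and its *span* is the distance between these two numbers. If $\delta$ is the largest span of any cluster, then

$$|R(v)-R(\widetilde v)|\le\delta/2\qquad\text{for all }v\in W.\tag{3}$$

These transitions and rewards, with the same actions and discount factor, form the *abstract MDP*. In the example, the abstract reward is $\frac12+\eta Y$ and $\delta=1$.

### 4.3 Abstract Policies and their Loss

An *abstract policy* $\tau$ is a policy of the abstract MDP, with $V_\tau$ and $F_\tau$ defined by (1) in that process. A concrete policy $\sigma$ *agrees* with $\tau$ at $w$ if $\sigma(w)=\tau(\widetilde w)$. The policy *induced* by $\tau$ is the one that agrees with it everywhere. Put

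$$\varepsilon=\frac{\beta\delta}{2(1-\beta)}.$$

To compare two policies at all worlds, it suffices that they agree at one well-placed world.

**Proposition 2** *Let $\sigma$ be a concrete policy and $\tau$ an abstract policy, and let $d(w)=F_\sigma(w)-F_\tau(\widetilde w)$. If the policies agree at some world maximizing $d$, then $d\le\varepsilon$ everywhere. If they agree at some world minimizing $d$, then $d\ge-\varepsilon$ everywhere.*

**Proof** Suppose $\sigma(w)=\tau(\widetilde w)=a$. By (1) and (2),

$$d(w)=\beta\sum_v Pr(w,a,v)\,\bigl[V_\sigma(v)-V_\tau(\widetilde v)\bigr]=\beta\sum_v Pr(w,a,v)\,\bigl[d(v)+R(v)-R(\widetilde v)\bigr].$$

If $w$ maximizes $d$, then (3) gives $d(w)\le\beta\,(d(w)+\delta/2)$, that is, $d(w)\le\varepsilon$. If $w$ minimizes $d$, it gives $d(w)\ge\beta\,(d(w)-\delta/2)$, that is, $d(w)\ge-\varepsilon$. ∎

The accuracy of abstract values follows at once.

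**Theorem 3** *If $\pi$ is induced by an abstract policy $\widetilde\pi$, then for all $w\in W$,*

$$|V_{\widetilde\pi}(\widetilde w)-V_\pi(w)|\le\frac{\delta}{2(1-\beta)}.$$

**Proof** The policies agree everywhere, so their future values differ by at most $\varepsilon$ by Proposition 2. The immediate rewards differ by at most $\delta/2$, and $\varepsilon+\delta/2$ is the stated bound. ∎

We now prove the main theorem.

**Theorem 4** *Let $\pi$ be induced by any optimal abstract policy $\widetilde\pi$, and let $\pi^*$ be an optimal concrete policy. Then for all $w\in W$,*

$$|V_{\pi^*}(w)-V_\pi(w)|\le\frac{\beta\delta}{1-\beta}.$$

**Proof** In each cluster $C$ choose a world $w_C$ at which $F_{\pi^*}$ is largest, and define an abstract policy by $\tau(C)=\pi^*(w_C)$. Since $F_\tau(\widetilde w)$ is constant on each cluster, the difference $F_{\pi^*}(w)-F_\tau(\widetilde w)$ attains its maximum at one of the chosen worlds. There $\pi^*$ agrees with $\tau$. Hence, for every $w$,

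$$F_{\pi^*}(w)\;\le\;F_\tau(\widetilde w)+\varepsilon\;\le\;F_{\widetilde\pi}(\widetilde w)+\varepsilon\;\le\;F_\pi(w)+2\varepsilon.$$

The first inequality is Proposition 2 for $\pi^*$ and $\tau$. The second is the optimality of $\widetilde\pi$, with $R(\widetilde w)$ cancelled from both sides. The third is Proposition 2 for $\pi$ and $\widetilde\pi$, which agree everywhere. Adding $R(w)$ gives $V_{\pi^*}(w)-V_\pi(w)\le2\varepsilon$, and this difference is nonnegative because $\pi^*$ is optimal. ∎

The running example shows that the constant cannot be reduced. The next world depends only on the action, so in either process the unique optimal policy always takes the action with the larger next reward. This is $b$ in the abstract process and $a$ in the concrete one. The loss at every world is $\beta(1-\eta)/(1-\beta)$, which approaches $\beta\delta/(1-\beta)$ as $\eta\to0$.

## 5 Concluding Remarks

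The loss bound follows from one choice of representatives and one estimate on linear equations. Only (2) and (3) were needed from the abstraction, so the proof applies to any aggregation of a finite discounted MDP with state rewards that has these two properties.

Moreover, the optimality of $\widetilde\pi$ was used only at the starting cluster. If $V_{\widetilde\pi}(\widetilde w)$ is within $\alpha$ of the best abstract value at $\widetilde w$, the same chain bounds the loss at $w$ by $\alpha+\beta\delta/(1-\beta)$. This covers a planner that runs out of time before solving the abstract process exactly.

Enlarging $\mathcal{IR}$ cannot increase $\delta$, so refinement never weakens the guarantee. Theorem 5 of [2] asserts more, namely that refinement never increases the actual loss. This does not hold. Take three atoms with $R=X-2Y+2Z$, and two unconditional actions: one makes all atoms true, and the other makes all atoms false. The first action is optimal everywhere, since it leads to reward $1$ rather than $0$.

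- With $\mathcal{IR}=\{X\}$, the abstract reward is $X$. The optimal abstract policy takes the first action and loses nothing.
- With $\mathcal{IR}=\{X,Y\}$, the abstract reward is $X-2Y+1$. The optimal abstract policy takes the second action and loses $\beta/(1-\beta)$ at every world.

Theorems 3 and 4 do not depend on that assertion. Tagorti et al. [11] describe related failures of refinement for other constructions of abstract MDPs.

## References

[1] David Abel, D. Ellis Hershkowitz, and Michael L. Littman. Near optimal behavior via approximate state abstraction. In *Proc. of ICML-16*, 2016. Extended version, arXiv:1701.04113.

[2] Craig Boutilier and Richard Dearden. Using abstractions for decision-theoretic planning with time constraints. In *Proc. of AAAI-94*, Seattle, 1994.

[3] Berk Bozkurt, Aditya Mahajan, Ashutosh Nayyar, and Yi Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

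[4] Hyeong Soo Chang, Robert Givan, and Edwin K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14:309–341, 2004.

[5] Richard Dearden and Craig Boutilier. Abstraction and approximate decision-theoretic planning. *Artificial Intelligence*, 89:219–283, 1997.

[6] Robert Givan, Thomas Dean, and Matthew Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147:163–223, 2003.

[7] Craig A. Knoblock. *Generating Abstraction Hierarchies: An Automated Approach to Reducing Search in Planning*. Kluwer, Boston, 1993.

[8] Balaraman Ravindran and Andrew G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *Proc. of KBCS-04*, 2004.

[9] Satinder P. Singh and Richard C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

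[10] Rolf A. N. Starre, Marco Loog, Elena Congeduti, and Frans A. Oliehoek. An analysis of model-based reinforcement learning from abstracted observations. *Transactions on Machine Learning Research*, 2023. arXiv:2208.14407.

[11] Manel Tagorti, Bruno Scherrer, Olivier Buffet, and Jörg Hoffmann. Abstraction pathologies in Markov decision processes. In *ICAPS Workshop on Heuristics and Search for Domain-Independent Planning*, 2013.

[12] Ward Whitt. Approximations of dynamic programs, I. *Mathematics of Operations Research*, 3:231–243, 1978.
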